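\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}
\begin{document}
\title{Solving Many-Player Bayesian Games at Optimal Cost in Types and Accuracy: A Multilevel Monte Carlo Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian coarse correlated equilibria (Bayes-CCE) are used to plan among drivers whose intentions are unknown. The Monte Carlo solver of Huang, Li, Shen, and Ma approaches these equilibria almost surely, but like other tabular methods it needs a number of utility evaluations that is exponential in the number of players. In this paper, we give a solver for the same game whose cost does not grow with the number of information sets. With $N$ players, $K$ types per player, $A$ actions, and any fixed number of stages, it implements an $\epsilon$-Bayes-CCE with $\mathrm{poly}(N,A,\log(1/\epsilon))\min\{K,\epsilon^{-2}\}\epsilon^{-2}$ evaluations in expectation. The guarantee holds for every type, however unlikely. We prove that the factor $\min\{K,\epsilon^{-2}\}\epsilon^{-2}$ is necessary. The main ingredient is a solver for deterministic multi-stage games of complete information whose cost, for any fixed number of stages, is polynomial in $N$ and nearly linear in $1/\epsilon$.
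\end{abstract}

\begin{IEEEkeywords}
Game of incomplete information, Bayesian coarse correlated equilibrium, multi-agent systems, no-regret learning, multilevel Monte Carlo, query complexity.
\end{IEEEkeywords}

\section{Introduction}

An autonomous vehicle must choose a maneuver before it knows what the surrounding drivers intend, and those drivers will react to its choice. Huang, Li, Shen, and Ma~\cite{huang} describe this situation by a Bayesian game with several stages. Intentions are private types, actions are candidate trajectories, and the game state is public once the first stage has been played. Their main result~\cite[Theorem~1]{huang} is that a sampling algorithm, MCCFR-S, converges almost surely to a Bayes-CCE.

This guarantee deteriorates quickly as vehicles and intentions are added. With $N$ players, $K$ types, $A$ actions, and $H\ge1$ stages after the first, each player has at least $K^NA^{NH}$ information sets. The regret bound in~\cite{huang} is inversely proportional to the smallest probability of sampling a leaf, and for a given type it improves only in the iterations that draw this type. Later algorithms have much better bounds, but these are still linear in the number of information sets~\cite{bai,fiegel}. One can avoid the tables by solving each sampled subgame recursively with a no-regret method. However, every stage then multiplies the cost by about $\epsilon^{-2}$, where $\epsilon$ is the accuracy.

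We remove both difficulties by solving each sampled subgame at several accuracies. Equilibrium utilities need not converge as the accuracy improves. In contrast, the lowest value to which the solutions found so far can hold a deviating player is monotone. A large decrease of this value makes estimation harder, but it also makes deviation less attractive, and we balance the two effects. The contributions are as follows, with the number of stages held fixed.

\begin{itemize}
\item Deterministic multi-stage games of complete information are solved to accuracy $\epsilon$ with $\mathrm{poly}(N,A,\log(1/\epsilon))/\epsilon$ utility queries in expectation. The output is explicit and always correct (Theorem~\ref{thm:public}).
\item An $\epsilon$-Bayes-CCE of the game in~\cite{huang} is implemented with
\[
\mathrm{poly}(N,A,\log(1/\epsilon))\,\min\{K,\epsilon^{-2}\}\,\epsilon^{-2}
\]
queries in expectation. Almost-sure convergence follows. The result extends to any information structure with perfect recall, at a price polynomial in the number of information sets that one type has before the state becomes public (Theorem~\ref{thm:main}).
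\item The joint dependence on $K\ge2$ and $\epsilon$ is shown to be optimal up to logarithmic factors (Theorem~\ref{thm:lower}). In particular, the optimal exponent of $1/\epsilon$ is two for boundedly many types and four for unrestricted type sets.
\item The solver makes some of its queries during play. We show that every solver that does not, including MCCFR-S, needs $\Omega(K^{N-1})$ queries (Proposition~\ref{prop:offline}).
\end{itemize}

\section{Related Works}

\subsection{No-Regret Learning}
MCCFR-S combines counterfactual regret minimization~\cite{zinkevich} and its sampled form~\cite{lanctot} with the plan sampling of~\cite{celli} and the convergence criterion of~\cite{hartline}. When only trajectories are observed, the balanced methods of~\cite{bai,fiegel} reach average regret $\epsilon$ in a number of episodes that is nearly linear in the number of information sets and quadratic in $1/\epsilon$. A recent refinement of chance sampling~\cite{ccs} also keeps the regret tables. With exact expected utilities, constant regret is now attainable in general games~\cite{liu,abbadi}, but computing those expectations requires a pass over the game tree.

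Peng and Rubinstein~\cite{peng} obtain iteration counts for one-stage Bayesian games that do not depend on the number of types, by updating every type in every iteration. Sharing one observation among types is also known as cross-learning~\cite{balseiro}. We use this idea with the Hedge algorithm~\cite{freund}. Our losses are biased downward to pay for their variance, in the spirit of implicit exploration~\cite{neu}.

\subsection{Utility Queries and the Ellipsoid Method}
In one-stage games of complete information, sampled no-regret learning finds approximate equilibria with $\mathrm{poly}(N,A)/\epsilon^2$ queries; see~\cite{hartnisan} and the related bounds in~\cite{goldberg}. Deterministic algorithms need exponentially many queries~\cite{hartnisan}. Papadimitriou and Roughgarden~\cite{pr} turn the existence proof of~\cite{hs} into an ellipsoid algorithm, and Jiang and Leyton-Brown~\cite{jiang} make its cuts correspond to pure joint actions. Both algorithms require exact expected utilities. The outer loop of our Algorithm~1 follows them. The new part is the separation step, which works with sampled and inexact solutions of subgames.

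\subsection{Sampling-Based Planning}
Kearns, Mansour, and Singh~\cite{kms} compute equilibria of stochastic games during play, at a cost independent of the number of states. Their method enumerates joint actions, has no private types, and loses a factor of about $\epsilon^{-2}$ per stage. Multilevel Monte Carlo~\cite{giles} and its randomized form~\cite{rhee} avoid such losses for nested expectations of Lipschitz functions~\cite{syed}. We use the randomized telescoping sum of~\cite{rhee}. The usual variance analysis does not apply here, because equilibrium utilities of general-sum games are not continuous functions of the payoffs. Punishing an observed deviation is a classical device, and~\cite{zhang} uses it to compute equilibria of two-player stochastic games.

\section{Problem Statement}

Consider $N\ge2$ players. Player $i$ has a private type $t_i$ in a set $T_i$ of size at most $K$. The game tree is finite, has perfect recall, and offers at most $A\ge2$ actions at each information set. A leaf records the types and all actions, and it gives player $i$ a utility $u_i\in[0,1]$.

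\begin{assumption}
The types are drawn from a product distribution $p$ that the solver can sample. There are no other chance moves.
\end{assumption}

\begin{assumption}\label{as:structure}
The game begins with an \emph{opening}, whose information structure is arbitrary and in which each type has at most $X\ge1$ information sets. The node reached at the end of the opening is then made public, including the types. It is followed by $H\ge0$ \emph{public stages}. In each of them the players move simultaneously and then observe all moves.
\end{assumption}

\begin{remark}
The game of~\cite[Fig.~1]{huang} is the case in which the opening is a single simultaneous move, so that $X=1$. Every other information structure with perfect recall satisfies Assumption~\ref{as:structure} with $H=0$.
\end{remark}

A \emph{plan} $s_i$ selects an action at every information set of every type of player $i$. We write $u_i(t;s)$ for the utility under the type vector $t$ and the joint plan $s$.

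\begin{definition}($\epsilon$-Bayes-CCE)
For a distribution $\psi$ over joint plans, let
\[
\gap_{i,t_i}(\psi)=\max_{s_i'}\E\big[u_i(t;s_i',s_{-i})-u_i(t;s)\big],
\]
where $s\sim\psi$ and $t_{-i}\sim p_{-i}$ are independent. Then $\psi$ is an $\epsilon$-Bayes-CCE if $\gap_{i,t_i}(\psi)\le\epsilon$ for all $i$ and $t_i$.
\end{definition}

For $\epsilon=0$ this is the equilibrium notion of~\cite{huang}. In a game without types we speak of an $\epsilon$-CCE.

The solver knows the rules of the game. It learns utilities through \emph{queries}, each of which returns the utility vector of one leaf. One iteration of MCCFR-S makes one query. A complete plan is exponentially long, so we ask only for the part that is used.

\begin{definition}(Implementation)
A solver implements $\psi$ at cost $Q$ if it supplies the actions of a joint plan $s\sim\psi$ at the information sets met in one play, and makes at most $Q$ queries in expectation. Queries made before and during the play are both counted. The bound must hold for all types and all moves actually made.
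\end{definition}

\section{Proposed Approach}

\subsection{Multilevel Solver for the Public Stages}

Every public node $h$ is the root of a deterministic game of complete information. The procedure \textsc{Solve}$(h,\ell)$ in Algorithm~1 returns a $2^{-\ell}$-CCE of this game together with its exact utility vector. Let $A_i$ be the action set of player $i$ at $h$, and put $d=\sum_i|A_i|\le NA$. Vectors in $\mathbb{R}^d$ are indexed by pairs $(i,b)$ with $b\in A_i$. We identify a joint action $a$ with the node to which it leads. The procedure uses three objects.

\textbf{Ladder}: a ladder of height $j$ at a node $a$ consists of independent calls \textsc{Solve}$(a,k)$ for $k=0,\dots,j$. Let $U^k(a)$ be their utility vectors. Define the punishment values and their drops by
\begin{equation}\label{eq:P}
\begin{aligned}
P_i^r(a)&=\min\Big\{1,\ \min_{k\le r}\big(U_i^k(a)+2^{-k}\big)\Big\},\\
D_i^r(a)&=P_i^{r-1}(a)-P_i^r(a),\qquad r\ge1.
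\end{aligned}
\end{equation}
Thus $P_i^0=1$, and the drops are nonnegative and sum to at most one. We \emph{punish} player $i$ by playing a solution that attains the inner minimum in $P_i^j(a)$. If all the solutions have their stated accuracies, then:
\begin{itemize}
\item[(i)] a punished player $i$ obtains at most $P_i^j(a)$ with any plan;
\item[(ii)] under the solution of level $k$, every player $i$ obtains at least $P_i^k(a)-2^{-k}$ and gains at most $2^{-k}$ by deviating.
\end{itemize}

\textbf{Probe}: a probe of height $j$ at $a$ consists of independent ladders of height $j$ at $a$ and at all nodes $(b,a_{-i})$ with $b\ne a_i$. It contains at most $d$ ladders.

\textbf{Candidate}: each $k\le j$ turns the probe into a distribution over joint plans at $h$. The players are told to play $a$. If they do, they continue with the solution of level $k$. If exactly one player departs from $a$, that player is punished. At the other nodes a fixed plan is used. The utility vector of this candidate is $U^k(a)$. By (i) and (ii), a deviation of player $i$ that begins with action $b$ gains at most
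\begin{equation}\label{eq:g}
g_{i,b}=2^{-k}+\mathbf{1}\{b\ne a_i\}\big(P_i^j(b,a_{-i})-P_i^k(a)\big).
\end{equation}
We call $g\in[-1,2]^d$ the gain vector of the candidate.

\begin{algorithm}[t]
\caption{Multilevel Solver for the Public Stages}
\begin{algorithmic}[1]
\Procedure{Solve}{$h,\ell$}
\If{$h$ is a leaf or $\ell=0$}
\State fix a joint plan and query the leaf it reaches
\State \textbf{return} this plan and its utility vector
\EndIf
\State $L\gets\ell+2$, \ $\eta\gets2^{1-L}$
\State $R\gets\lceil2d(d+1)\ln(8d/\eta)\rceil+1$
\State $\mathcal{E}\gets$ ball of radius $2$ about the origin of $\mathbb{R}^d$
\For{$R$ steps}
\State $y\gets$ center of $\mathcal{E}$
\If{$y_{i,b}\le0$ for some $(i,b)$}
\State $v\gets$ unit vector of coordinate $(i,b)$
\Else
\State store the candidate \Call{Search}{$h,y/\|y\|_1,L$}
\State $v\gets g-\eta\mathbf{1}$, where $g$ is its gain vector
\EndIf
\State $\mathcal{E}\gets$ smallest ellipsoid containing the set $\{z\in\mathcal{E}:\langle z-y,v\rangle\ge0\}$
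\EndFor
\State mix the stored candidates so as to minimize the largest coordinate of the mean gain vector
\State \textbf{return} this mixture and its utility vector
\EndProcedure
\Statex
\Procedure{Search}{$h,y,L$}
\State $\sigma_i(b)\gets y_{i,b}/\sum_{b'}y_{i,b'}$ for all $(i,b)$
\Loop
\State draw $(i,b)$ uniformly from the $d$ pairs
\State $a_i\gets b$, \ $a_{-i}\sim\sigma_{-i}$
\State draw $j\in\{0,\dots,L\}$, with $\Pr(j)=2^{-j}$ for $j\ge1$
\State build a probe of height $j$ at $a$
\If{one of its candidates has $\langle y,g\rangle<2^{1-L}$}
\State \textbf{return} that candidate
\EndIf
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

Most probes in \textsc{Search} are low and therefore cheap. The following lemma shows that about $2^L$ of them nevertheless suffice. It assumes no relation between the solutions at different levels.

\begin{lemma}\label{lem:search}
Suppose that \textsc{Solve} terminates almost surely at the children of $h$. If $y$ is a positive probability vector and $L\ge1$, then each pass through the loop of \textsc{Search}$(h,y,L)$ succeeds with probability at least $2^{-L}/(6Nd)$.
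\end{lemma}

\begin{proof}
Put $\eta=2^{1-L}$, $y_i=\sum_by_{i,b}$, and $\sigma(a)=\prod_i\sigma_i(a_i)$. The sampled joint action has distribution $\nu(a)=\frac1d\sum_i\sigma_{-i}(a_{-i})$. The weight $w(a)=\sigma(a)/(d\nu(a))$ satisfies
\begin{equation}\label{eq:w}
0<w(a)\le\min_i\sigma_i(a_i),\qquad \E_\nu[wf]=\tfrac1d\E_\sigma[f]
\end{equation}
for every function $f$. For the analysis, extend all ladders of the probe to height $L$. The algorithm sees their levels up to an independent random height.

We first truncate the drops. Let $m_i(a)=y_i(1-\sigma_i(a_i))$, which equals $\sum_{b\ne a_i}y_{i,b}$, and set
\[
\tilde D_i^r(a)=\min\{D_i^r(a),\,2^{1-r}/m_i(a)\},
\]
with no truncation when $m_i(a)=0$. For $0\le j\le L$, define $F_j=F_j^+-F_j^-$ by
\begin{align*}
F_j^+&=\sum_{r=1}^j\sum_i\sum_{b\ne a_i}y_{i,b}\,\tilde D_i^r(a),\\
F_j^-&=\sum_{r=1}^j\sum_i\sum_{b\ne a_i}y_{i,b}\,\tilde D_i^r(b,a_{-i}).
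\end{align*}
We establish three properties of $F_j$.

First, the probe of height $j$ has a candidate with
\begin{equation}\label{eq:dominate}
\langle y,g\rangle\le F_j+2^{-j}.
\end{equation}
Let $k\le j$ be the largest level such that no drop $D_i^r(a)$ with $r\le k$ is truncated. By (\ref{eq:P}), (\ref{eq:g}), and $D\ge\tilde D$, the candidate of level $k$ satisfies
\[
\langle y,g\rangle\le2^{-k}+F_k^+-F_j^-.
\]
If $k=j$, this is (\ref{eq:dominate}). If $k<j$, then some player has $m_i(a)\tilde D_i^{k+1}(a)=2^{-k}$. Hence $2^{-k}+F_k^+\le F_j^+$, and (\ref{eq:dominate}) holds again.

Second, $F_L$ has mean zero under $\sigma$. The distribution of a ladder depends only on its node, so $f_i(a)=\E\sum_{r\le L}\tilde D_i^r(a)$ is a fixed function of $a$. Then $\E_\sigma F_L$ equals
\[
\sum_iy_i\,\E_{a_{-i}}\sum_{b\ne b'}\sigma_i(b)\sigma_i(b')\big[f_i(b',a_{-i})-f_i(b,a_{-i})\big],
\]
which vanishes on exchanging $b$ and $b'$.

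Third, for $b\ne a_i$ we have $w(a)\le\sigma_i(a_i)\le1-\sigma_i(b)$. It follows that
\[
w(a)\,y_{i,b}\,\tilde D_i^r(b,a_{-i})\le\sigma_i(b)\,2^{1-r}.
\]
Summing over $i$, $b$, and $r>j$ gives
\begin{equation}\label{eq:tail}
w(a)(F_L-F_j)\ge-2N\,2^{-j}.
\end{equation}

Now let $Z_j=w(a)(F_j+2^{-j}-\eta)$. We have $Z_0\ge0$, and (\ref{eq:tail}) gives $Z_L\ge Z_j-3N2^{-j}$. If $Z_L<0$, there is a $j\ge1$ with $Z_{j-1}\ge0>Z_j$, and then $-Z_L\le6N2^{-j}$. In all cases, therefore,
\[
-Z_L\le6N\sum_{j=1}^L2^{-j}\,\mathbf{1}\{Z_j<0\}.
\]
By (\ref{eq:w}) and the second property, $\E_\nu Z_L=-2^{-L}/d$. Taking expectations yields
\[
\sum_{j=1}^L2^{-j}\Pr(Z_j<0)\ge\frac{2^{-L}}{6Nd}.
\]
By (\ref{eq:dominate}), a pass that draws height $j$ succeeds whenever $Z_j<0$. The left side is thus a lower bound on the success probability.
\end{proof}

\begin{theorem}\label{thm:public}
Let $h$ be a public node with $m$ stages remaining. Then \textsc{Solve}$(h,\ell)$ terminates almost surely and returns a $2^{-\ell}$-CCE with its exact utility vector. For any $\lambda\ge\ell+2m+\ln(NA)$, its expected number of queries is at most
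\[
2^\ell\,\Gamma^m,\qquad\Gamma=C(NA)^5\lambda^2,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We use induction on $m$. The cases $m=0$ and $\ell=0$ are immediate. Otherwise, the induction hypothesis and Lemma~\ref{lem:search} show that every call of \textsc{Search} terminates almost surely, and that (\ref{eq:g}) bounds the gains of every candidate.

We claim that some mixture of the stored candidates has mean gain at most $2\eta=2^{-\ell}$ in every coordinate. Suppose not. By the minimax theorem, there is a probability vector $y^*$ with $\langle y^*,g-\eta\mathbf{1}\rangle>\eta$ for every stored $g$. If nothing is stored, take any probability vector. Consider the cube
\[
\mathcal{C}=y^*+[0,\eta/(2d)]^d.
\]
It lies in the initial ball. Its points are nonnegative, so they survive every cut by a unit vector. For a cut with $v=g-\eta\mathbf{1}\in[-2,2]^d$, every $z\in\mathcal{C}$ satisfies $\langle z,v\rangle>0>\langle y,v\rangle$, so it survives this cut too. Hence the final ellipsoid contains $\mathcal{C}$.

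A central cut multiplies the volume of the enclosing ellipsoid by at most $e^{-1/(2d+2)}$~\cite[Chapter~3]{gls}. The final volume is therefore at most $4^de^{-R/(2d+2)}<(\eta/(2d))^d$, which is a contradiction.

A deviating plan has the same first action against all candidates. The claim therefore shows that the returned mixture is a $2^{-\ell}$-CCE. Its utility vector is the corresponding average of the known vectors $U^k(a)$.

It remains to count queries. The recursive calls have $m-1$ stages and level at most $\ell+2$, so the same $\lambda$ is admissible for them. A probe of height $j$ costs at most $d\,2^{j+1}\Gamma^{m-1}$ in expectation, and so one pass costs at most $2d(L+1)\Gamma^{m-1}$. Given $y$, the passes are independent and identically distributed. By Lemma~\ref{lem:search} and Wald's identity, the total expected cost is at most
\[
R\cdot6Nd\,2^{L}\cdot2d(L+1)\Gamma^{m-1}=O(Nd^4\lambda^2)\,2^\ell\,\Gamma^{m-1}.
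\]
This is at most $2^\ell\Gamma^m$ when $C$ is large enough.
\end{proof}

\subsection{Solver for Bayes-CCE}

We now turn to the opening. An \emph{opening plan} $o_i$ of a type selects an action at each of its information sets in the opening, so a type has at most $A^X$ opening plans. Let $h(t,o)$ be the public node reached under types $t$ and opening plans $o$.

If $t$ and $o_{-i}$ are fixed, perfect recall implies that at most one node of each information set of player $i$ can be reached. As $o_i$ varies, $h(t,o)$ therefore takes at most $XA$ values.

Given $\epsilon,\delta\in(0,1/2]$, let $L$ be the least positive integer for which $\epsilon_0=(1+L/2)2^{-L}$ is at most $\epsilon/2$. Set
\[
\theta=2^{-L-2},\qquad\gamma_r=\theta2^r,\qquad
M=\Big\lceil\frac{2}{\theta\epsilon}\ln\frac{A^{2X}}{\delta}\Big\rceil.
\]
The solver is shown in Algorithm~2. Its parts are as follows.

\begin{algorithm}[t]
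\caption{Multilevel Solver for Bayes-CCE}
\begin{algorithmic}[1]
\Procedure{Learn}{$\epsilon,\delta$}
\State let every $\sigma^1_{i,t_i}$ be uniform over opening plans
\For{$\tau=1$ to $M$}
\State draw $t^\tau\sim p$, and $o_i^\tau\sim\sigma^\tau_{i,t_i^\tau}$ for each $i$
\For{each $(i,t_i)$, deferred until needed}
\State $h_o\gets h((t_i,t^\tau_{-i}),(o,o^\tau_{-i}))$ for each opening plan $o$
\State $c(h)\gets$ \Call{Loss}{$i,h$}, once for each distinct node $h$ among the $h_o$
\State $\sigma^{\tau+1}_{i,t_i}(o)\propto\sigma^\tau_{i,t_i}(o)\exp(-\theta c(h_o))$
\EndFor
\EndFor
\EndProcedure
\Statex
\Procedure{Loss}{$i,h$}
\State draw $J\in\{0,\dots,L\}$ with $\Pr(J\ge r)=2^{-r}$
\State build a ladder of height $J$ at $h$
\State \textbf{return} $\sum_{r=1}^J2^r(1-\gamma_r)D_i^r(h)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\textbf{Loss}$(i,h)$: this procedure estimates a slightly discounted version of $1-P_i^L(h)$. The cost of level $r$ is proportional to $2^r$ by Theorem~\ref{thm:public}, and this level is used with probability $2^{-r}$. The expected cost of a call is therefore only polylogarithmic in $1/\epsilon$.

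\textbf{Learn}$(\epsilon,\delta)$: every type runs Hedge against the same samples of the opponents. These samples are stored. The updates of a type are carried out, and then remembered, only when its strategy is needed, either in line~4 or in the actual play. Deferring the updates does not change the distribution of the process, since each call of \textsc{Loss} uses its own independent randomness.

\textbf{Output}: the strategies $\sigma^1,\dots,\sigma^M$ define a distribution $\psi$ over joint plans. Draw $\tau$ uniformly from $\{1,\dots,M\}$. Draw the opening plans of all types independently from $\sigma^\tau$. Then, at each node $h$ that ends the opening, build a fresh ladder of height $L$ and continue as follows.
\begin{itemize}
\item If the path to $h$ agrees with all opening plans, use the solution of an independent level $k$, where $\Pr(k\le r)=2^{r-L}$ for $0\le r\le L$.
\item If it disagrees with the opening plan of exactly one player, punish that player.
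\item Otherwise, use a fixed plan.
\end{itemize}
This distribution does not depend on the realized types. One play needs only the opening plans of the realized types and the ladder at the node that is reached.

\begin{theorem}\label{thm:main}
Let $\lambda=H+\ln(NA/(\epsilon\delta))$ and $\Gamma=C'(NA)^5\lambda^2$, where $C'$ is a sufficiently large absolute constant. Algorithm~2 and one play of its output $\psi$ together make at most
\begin{equation}\label{eq:cost}
\Gamma^{H+3}X^3\min\{K,\epsilon^{-2}\}\,\epsilon^{-2}
\end{equation}
queries in expectation. Moreover:
\begin{enumerate}
\item For every $i$ and $t_i$, $\Pr(\gap_{i,t_i}(\psi)>\epsilon)\le\delta$.
\item The distribution $\E\psi$, in which the run of the algorithm is part of the correlation device, is an $\epsilon$-Bayes-CCE. It is implemented at cost (\ref{eq:cost}).
\item Let $\psi_n$ be the output for $\epsilon=\delta=2^{-n}$. Almost surely, $\psi_n$ is a $2^{-n}$-Bayes-CCE for all large $n$, and its distance to the set of Bayes-CCE tends to zero.
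\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$ and $t_i$. For a node $h$ that ends the opening, define
\[
\mu(h)=\sum_{r=1}^L(1-\gamma_r)\E D_i^r(h),\quad
\kappa(h)=\sum_{r=1}^L\gamma_r\E D_i^r(h).
\]
Put $\rho(h,h)=0$, and for $h\ne h'$ put
\[
\rho(h,h')=\mu(h)-\mu(h')-\kappa(h)-\kappa(h').
\]
We show that $\rho$ controls both the gain from a deviation and the update of the weights.

Condition on the types and the recommended opening plans. Suppose that obedience leads to $h$ and that a fixed deviation of player $i$ leads to $h'$. We claim that the expected gain is at most
\begin{equation}\label{eq:gain}
\rho(h,h')+\epsilon_0.
\end{equation}
The level $k$ used at $h$ satisfies $\E2^{-k}=\epsilon_0$, and $\Pr(k\ge r)=1-2\gamma_r$ for $1\le r\le L$. If $h'=h$, the claim follows from (ii). If $h'\ne h$, the path to $h'$ disagrees with the plan of player $i$ and with no other plan. By (i), the deviation then yields at most
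\[
\E P_i^L(h')=1-\mu(h')-\kappa(h').
\]
By (ii), obedience yields at least
\[
\E P_i^k(h)-\epsilon_0=1-\mu(h)+\kappa(h)-\epsilon_0.
\]
Subtracting proves (\ref{eq:gain}).

Next consider $c(h)=\textsc{Loss}(i,h)$. It lies in $[0,2^L]$ and has mean $\mu(h)$. Since the drops sum to at most one, the Cauchy--Schwarz inequality gives $c(h)^2\le\sum_{r\le J}4^rD_i^r(h)$. Thus $\theta\,\E c(h)^2\le\kappa(h)$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $(c-c')^2\le c^2+c'^2$ for $c,c'\ge0$, we obtain
\begin{equation}\label{eq:mgf}
\E\exp\big(-\theta(c(h)-c(h'))\big)\le1-\theta\rho(h,h').
\end{equation}
For $h=h'$ both sides equal one, because the algorithm uses a single estimate for each node.

We analyze the process in which all types are updated in every round. Let $\mathcal{F}_{\tau-1}$ be its history before round $\tau$, and abbreviate $\sigma^\tau_{i,t_i}$ to $q^\tau$. For an opening plan $o'$ of type $t_i$, let
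\[
\rho_\tau(o')=\E_{t_{-i},\,o}\ \rho\big(h(t,o),\,h(t,(o',o_{-i}))\big),
\]
where $t_{-i}\sim p_{-i}$ and the $o_j\sim\sigma^\tau_{j,t_j}$ are independent. This quantity is determined by $\mathcal{F}_{\tau-1}$. By (\ref{eq:gain}),
\begin{equation}\label{eq:gap}
\gap_{i,t_i}(\psi)\le\epsilon_0+\max_{o'}\frac1M\sum_{\tau=1}^M\rho_\tau(o').
\end{equation}
The update in line~8 gives
\[
\frac{q^\tau(o')}{q^{\tau+1}(o')}=\sum_oq^\tau(o)\exp\big(-\theta(c(h_o)-c(h_{o'}))\big).
\]
By (\ref{eq:mgf}), the expectation of this ratio given $\mathcal{F}_{\tau-1}$ is at most $1-\theta\rho_\tau(o')\le e^{-\theta\rho_\tau(o')}$. Hence
\[
\exp\Big(\theta\sum_{\tau\le n}\rho_\tau(o')\Big)\Big/q^{n+1}(o'),\qquad n=0,\dots,M,
\]
is a supermartingale with initial value at most $A^X$. We use $q^{M+1}(o')\le1$, sum over $o'$, and apply (\ref{eq:gap}) to get
\begin{equation}\label{eq:exp}
\E\exp\big(\theta M(\gap_{i,t_i}(\psi)-\epsilon_0)\big)\le A^{2X}.
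\end{equation}

Statement 1) follows from (\ref{eq:exp}), Markov's inequality, and the choice of $M$. Jensen's inequality in (\ref{eq:exp}) gives $\E\gap_{i,t_i}(\psi)\le\epsilon$. The gap is convex in $\psi$, so $\E\psi$ is an $\epsilon$-Bayes-CCE.

For 3), the probability that $\psi_n$ is not a $2^{-n}$-Bayes-CCE is at most $NK2^{-n}$, and the Borel--Cantelli lemma applies. The gaps are continuous on a compact simplex, so almost surely every limit point of $(\psi_n)$ is a Bayes-CCE.

Finally, we count queries. We have $L=O(\lambda)$, $2^L=O(\lambda/\epsilon)$, and $M=O(X\lambda^2\epsilon^{-2})$. By Theorem~\ref{thm:public}, a call of \textsc{Solve} at level $r\le L$ costs at most $2^r\Gamma^H$. A call of \textsc{Loss} therefore costs at most $(L+1)\Gamma^H$ in expectation, whatever has been computed before it.

For each player, at most $\min\{K,M+1\}$ types are ever needed. Each requires at most $M$ updates, and each update makes at most $XA$ calls of \textsc{Loss}. Adding the ladder built during play, the total is at most
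\[
\big(NXA(L+1)M\min\{K,M+1\}+2^{L+1}\big)\Gamma^H.
\]
This is bounded by (\ref{eq:cost}).
\end{proof}

\begin{remark}
Statement 3) is almost-sure convergence in the sense proved in~\cite[Theorem~1]{huang}, namely that all gains from deviation vanish. The bounds do not involve the probabilities $p_i(t_i)$. Replacing $\delta$ by $\delta/(NK)$ makes the realized output $\psi$ an $\epsilon$-Bayes-CCE with probability at least $1-\delta$.
\end{remark}

\begin{remark}
Independence of the types was used only to let the types of a player share one sample of the opponents. If $p$ is correlated and each $p(\cdot\mid t_i)$ can be sampled, every type can draw its own sample in every round. With gaps defined by these conditional distributions, the same proof gives Theorem~\ref{thm:main} with $K$ in place of $\min\{K,\epsilon^{-2}\}$.
\end{remark}

\section{Lower Bounds}

\subsection{Case I: Arbitrary Solvers}

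One might hope to choose the action of a single type without learning about most other types. The following game prevents this, because each type of the first player must predict a signed sum of the preferred actions of all types of the second. The last step of the proof treats queries as weak observations of hidden bits, as is done for composed functions in~\cite{bendavid}.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $0<\epsilon\le1/1600$, and $N=2+\lceil2\log_K(1/\epsilon)\rceil$. Suppose that a solver implements an $\epsilon$-Bayes-CCE at cost $Q$ in every one-stage game with $N$ players, at most $K$ types per player, and at most two actions per type. Then
\[
Q=\Omega\big(\min\{K,\epsilon^{-2}\}\,\epsilon^{-2}\big).
\]
\end{theorem}

\begin{proof}
Let $k$ be the largest power of two not exceeding $\min\{K,(20\epsilon)^{-2}\}$, and let $\beta=800\epsilon\le1/2$. Let $W$ be a $k\times k$ Hadamard matrix, so that its entries are $\pm1$ and $W^\top W=kI$.

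Players 1 and 2 have $k$ equally likely types and actions $\pm1$. Each other player has $K$ equally likely types, one action, and utility zero. The joint type $\omega$ of these other players takes at least $\epsilon^{-2}$ values.

Draw $\pi\in\{\pm1\}^k$ uniformly. Given $\pi$, draw independent signs $\xi_{j,\omega}$ with mean $\beta\pi_j$. The utilities are
\[
u_1=\frac{1+a_1W_{t_1,t_2}a_2}{2},\qquad
u_2=\frac{1+a_2\,\xi_{t_2,\omega}}{2}.
\]
Let $x,z\in\{\pm1\}^k$ be the plans of players 1 and 2 drawn from the implemented equilibrium. Expectations below include the draw of the game.

The average $\bar\xi_j$ of $\xi_{j,\omega}$ over $\omega$ satisfies $\E|\bar\xi_j-\beta\pi_j|\le\epsilon$. Type $j$ of player 2 may deviate to $\pi_j$, so
\[
2\epsilon\ge\E[(\pi_j-z_j)\bar\xi_j]\ge2\beta\Pr(z_j\ne\pi_j)-2\epsilon.
\]
Thus $\Pr(z_j\ne\pi_j)\le1/400$ and $\E\|z-\pi\|_2\le\sqrt k/10$. Every random sign vector $x'$ then satisfies
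\[
\E|x'^\top W(z-\pi)|\le k^{3/2}/10.
\]

Player 1 may deviate to $x^*=\operatorname{sign}(W\pi)$, with ties broken arbitrarily. Summing the constraints of its types gives $\E[(x^*-x)^\top Wz]\le2\epsilon k^2\le k^{3/2}/10$. Each coordinate of $W\pi$ has second moment $k$ and fourth moment at most $3k^2$. By H\"older's inequality, its mean absolute value is at least $\sqrt{k/3}$. Consequently,
\begin{equation}\label{eq:corr}
\E[x^\top W\pi]\ge\Big(\frac1{\sqrt3}-\frac3{10}\Big)k^{3/2}\ge\frac{k^{3/2}}4.
\end{equation}

Now run the solver with $t_1=s$, so that it outputs $x_s$. Given its own randomness and the answers so far, the $\pi_j$ are independent, because the likelihood factorizes over $j$. Let $m_j$ be their conditional means. A query reveals at most one new sign $\xi=\xi_{j,\omega}$. It changes only $m_j$, and the change is
\[
\frac{\beta\xi(1-m_j^2)}{1+\beta\xi m_j},
\]
which has absolute value at most $2\beta$.

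Hence $\sum_jW_{s,j}m_j$ is a bounded martingale that starts at zero and has increments of size at most $2\beta$. Its value $S$ when the solver stops satisfies $\E S^2\le4\beta^2Q$. Therefore
\[
\E[x_s(W\pi)_s]=\E[x_sS]\le2\beta\sqrt Q.
\]
Summing over $s$ and comparing with (\ref{eq:corr}) gives $Q\ge k/(64\beta^2)$, as required.
\end{proof}

These games have $A=2$, $X=1$, and $N=O(\log(1/\epsilon))$, and stages without any choice can be appended to them. For every fixed $H$, the bound (\ref{eq:cost}) with $\delta=1/2$ is therefore tight on them up to a power of $\log(1/\epsilon)$. When $K\ge\epsilon^{-2}$, three players already force $\Omega(\epsilon^{-4})$ queries.

\subsection{Case II: Solvers That Finish Before Play}

\begin{proposition}\label{prop:offline}
Suppose that a solver makes at most $Q$ queries in expectation and then outputs a distribution over joint plans. There is a game with $A=2$ and $X=H=1$ in which the expected gap of some player is at least $(1-QK^{1-N})/2$.
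\end{proposition}

\begin{proof}
Players $2,\dots,N$ have $K$ equally likely types and no choices. Player 1 has one type and chooses between two actions in the public stage. For each type vector independently, one of these actions is chosen uniformly to have utility one, and the other has utility zero. The best plan earns one. At a type vector that was never queried, the output earns $1/2$ in expectation. Its expected utility is thus at most $(1+QK^{1-N})/2$. Averaging over the games proves the claim.
\end{proof}

\subsection{Comparison}

Consider the game of~\cite{huang} with a fixed number of stages, at least two. By Proposition~\ref{prop:offline}, MCCFR-S and every other solver that finishes before play need at least $K^{N-1}/2$ queries in the worst case to reach expected gap $1/4$. Methods that enumerate joint actions during play are also exponential in $N$. Nesting sampled no-regret learners is polynomial in $N$, but its exponent of $1/\epsilon$ grows with every stage.

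The bound of Theorem~\ref{thm:main} is polynomial in $N$ and at most linear in $K$, and its exponent of $1/\epsilon$ is the one that a single stage already requires. When each player has only one type, Theorem~\ref{thm:public} applies to the whole game. It lowers the exponent to one and needs no queries during play.

The improvement concerns the numbers of players and types and the accuracy. The dependence on $X$ has not been optimized, and the methods of~\cite{bai,fiegel} are better in that parameter. The factor $\Gamma^{H+3}$ is large, so we make no claim about running times in the three-vehicle scenarios simulated in~\cite{huang}.

\section{Conclusion}

We have strengthened the almost-sure convergence theorem for Monte Carlo computation of Bayes-CCE to a finite bound that is optimal in the number of types and the accuracy, up to logarithmic factors. For the driving game with a fixed number of stages, this bound is polynomial in the number of players. The proof rests on the monotonicity of punishment values, which takes the place of the continuity that multilevel Monte Carlo normally requires. Two questions remain open here: whether the exponent of $N$ must grow with the number of stages, and what the optimal cost is when actions are public but types stay hidden.

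\end{document}
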